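# False discovery control with asymptotically optimal power for community extraction in sparse weighted networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Significance-based community detection aims to place a node in a community only when the two are more strongly connected than the configuration model predicts. Existing methods test each node against a set chosen from the same data, so their nominal error level does not apply to their output. In this paper we give an extraction method that controls the proportion of false assignments in its output. The guarantee holds for every network with independent edges, weights in $[0,1]$ and edge probabilities $o(1/\log n)$. No block model is assumed.

We then show that this protection costs no power. Suppose that expected degrees are bounded, that edge probabilities are at most $n^{-1+o(1/\log\log n)}$, and that weights are finitely valued or have densities of bounded variation. Consider any competitor that ignores node names, sees the same $1-o(1)$ share of the edges as our search, and meets the error target with a fixed margin. Up to $o(n)$, our method makes as many true assignments as the competitor makes with that margin, even if the competitor knows the distribution of the network. No method has both properties once edge probabilities $n^{-1+\delta}$ are allowed, for any fixed $\delta>0$. The full method is not polynomial-time, but its testing step is fast and can be attached to any algorithm.

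## 1. Introduction

A community detection algorithm usually returns communities whether or not any exist. Significance-based methods address this by comparing the data with a null model. OSLOM (Lancichinetti et al., 2011) and ESSC (Wilson et al., 2014) test each node for excess connection to a candidate set, and leave nodes that pass no test in the "background". Palowitch, Bhamidi and Nobel (2018) extended this approach to weighted networks through the continuous configuration model and the method CCME. They proved that, in a weighted block model satisfying an assortativity condition, the planted communities are fixed points of their update when the average degree grows faster than $\log n$.

Two questions are left open by this work. The first concerns errors. The level $\alpha$ in CCME refers to one round of tests against a fixed set, whereas the reported set has been fitted to the data. Dewaskar et al. (2023) note the same limitation in a related procedure. Data splitting gives valid intervals for *average* connectivities between estimated communities (Ancell, Witten and Kessler, 2025), but averages do not tell us how many nodes are misplaced. The second question concerns power. At bounded degree, a typical node has too few edges to be tested reliably, so one might expect any honest method to find much less than a method tailored to the true model. One might also doubt that any one method could be best on all networks (cf. Peel, Larremore and Clauset, 2017).

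This article answers both questions for networks with independent edges and bounded weights. Its contributions are as follows.

1. We give an *audit*. From a small share of held-out edges, it produces a lower confidence bound for the number of correctly assigned nodes in the output of any algorithm. The bound is valid when edge probabilities are small. At bounded degree it is also tight, up to an arbitrarily small tolerance (Theorem 2).
2. We construct a list of $e^{o(n)}$ candidate outputs. Under the sparsity and weight conditions of Assumptions 1–3, it contains an almost equally accurate substitute for the output of any method that ignores node names (Theorem 3).
3. Auditing the list gives a single method with false discovery control and, under the same conditions, asymptotically optimal power on each network (Theorem 5). The condition on edge probabilities cannot be relaxed by any fixed power of $n$ (Theorem 6).

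### 1.1 Paper organization

Section 2 states the model and defines false assignments. Section 3 introduces the audit and the search, and Section 4 analyzes them. Section 5 combines them and gives the main theorem. Section 6 is a discussion. Proofs are in the appendices.

### 1.2 Notation and terminology

A weighted network is a triple $\mathcal G=(N,A,W)$ with nodes $N=\{1,\dots,n\}$, symmetric adjacency matrix $A$ and symmetric weight matrix $W$. Loops are allowed, and $W_{uv}=0$ when $A_{uv}=0$.

A *report* is a map $\ell:N\to\{0,1,2,\dots\}$. Its communities are the sets $C_j=\ell^{-1}(j)$, $j\ge1$, and label $0$ denotes background. We write $R(\ell)$ for the number of nodes assigned to communities. A *method* is a possibly randomized map from networks to reports. It is *label-free* if permuting the nodes of the input permutes the output accordingly, in distribution.

For a square matrix $V$, put $\|V\|=\max\{|f^{\mathsf T}Vf'|:f,f'\in[-1,1]^n\}$. Entropy and relative entropy are denoted $\mathrm{Ent}$ and $\mathrm{KL}$.

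## 2. The independent-edge model

### 2.1 Model statement

Throughout, the variables $(A_{uv},W_{uv})$, $u\le v$, are independent, and $W_{uv}\in[0,1]$. Each pair may have its own distribution. Write
$$p_{uv}=\mathbb P(A_{uv}=1),\qquad \bar p=\max_{u,v}p_{uv},\qquad \mu_{uv}=\mathbb EW_{uv}.$$
For $C\subseteq N$ let $\mu(u,C)=\sum_{v\in C}\mu_{uv}$. The expected strengths are $s(u)=\mu(u,N)$. Put $s(C)=\sum_{u\in C}s(u)$, $s_T=s(N)$ and $\rho(C)=s(C)/s_T$, with $0/0=0$.

### 2.2 Use of the null model

Under the continuous configuration model, $\mu_{uv}=s(u)s(v)/s_T$. The *association* of $u$ with $C$ is the excess over this null,
$$a(u,C)=\mu(u,C)-s(u)\rho(C).$$
Up to scaling, this is the population quantity on which Palowitch et al. base their consistency theorem. For a report $\ell$, put $a_\ell(u)=a(u,C_{\ell(u)})$ if $u$ is assigned and $a_\ell(u)=0$ otherwise. For $t\ge0$ define
$$T_t(\ell)=\#\{u:a_\ell(u)>t\},\qquad \mathrm{FDP}(\ell)=\frac{R(\ell)-T_0(\ell)}{\max\{R(\ell),1\}}.$$
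Thus an assignment is *true* if the node is positively associated with the community in which it is reported. A node whose row of $\mu$ follows the null is always a false assignment.

For example, let $\mu_{uv}\propto1+\vartheta\omega_u\omega_v$, with $\vartheta>0$, $\omega_u\in\{-1,0,1\}$ and $\sum_u\omega_u=0$. This describes two blocks and a background. Then $a(u,C)\propto\omega_u\sum_{v\in C}\omega_v$, so an assignment is true exactly when the node belongs to the block that is better represented in its community.

## 3. Test statistic and search algorithm

Fix $\varepsilon\in(0,1/2]$ and put $\tau=\varepsilon^2/70$. Set aside each edge independently with probability $\varepsilon$. The remaining edges, with their weights, form the *search network* $\mathcal G'$. Keep each set-aside edge with probability equal to its weight. The kept edges form the unweighted *audit graph*, with adjacency matrix $Z$. Write $Z(C)=\sum_{u\in C}\sum_vZ_{uv}$.

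Most nodes may have no audit edge at all, so we do not test nodes individually. We estimate the number of true assignments directly. For each multiple $r\in[0,1]$ of $\tau$, fix a continuous function $\varphi_r:[0,\infty)^2\to[0,1]$ with
$$\varphi_r(x,y)=\begin{cases}1&\text{if }x+y\le2/\varepsilon\text{ and }x-r(x+y)\ge2\varepsilon/3,\\0&\text{if }x+y\ge3/\varepsilon\text{ or }x-r(x+y)\le\varepsilon/3.\end{cases}$$

**Lemma 1.** *There is a finitely supported function $H_r$ such that $|\mathbb EH_r(X,Y)-\varphi_r(x,y)|\le\tau$ for all $x,y\ge0$, where $X,Y$ are independent Poisson variables with means $\varepsilon x,\varepsilon y$.*

> **Audit of a report $\ell$**
>
> 1. If $Z(N)<\varepsilon^3n/4$, output $\hat T(\ell)=0$ and stop.
> 2. Let $r_j$ be $Z(C_j)/Z(N)$, rounded down to a multiple of $\tau$.
> 3. For $u\in C_j$, let $X_u=\sum_{v\in C_j}Z_{uv}$ and $Y_u=\sum_{v\notin C_j}Z_{uv}$.
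> 4. Output $\hat T(\ell)=\max\big\{0,\ \sum_j\sum_{u\in C_j}H_{r_j}(X_u,Y_u)-4\tau n\big\}$.

For fixed $\varepsilon$, this takes time linear in the number of nodes and edges.

The search uses a block model as a working model only. Put
$$K=\lfloor n^{1/3}\rfloor,\qquad B=\lceil e^{\sqrt{\log n}}\rceil,\qquad M=\lceil\log^3n\rceil.$$
Cut $[0,1]$ into $B$ equal bins. Let $g_{uv}\in\{1,\dots,B\}$ be the bin of the weight of $uv$ in $\mathcal G'$, with $g_{uv}=0$ if there is no edge. For $z\in\{1,\dots,K\}^n$, let $n_{ij}(\beta)$ count the pairs $u<v$ with $\{z(u),z(v)\}=\{i,j\}$ and $g_{uv}=\beta$. Let $n_{ij}=\sum_\beta n_{ij}(\beta)$. Uniform priors on labels and block parameters give the posterior (cf. Nowicki and Snijders, 2001)
$$\Pi(z\mid g)\ \propto\ \prod_{i\le j}\frac{B!\,\prod_{\beta=0}^Bn_{ij}(\beta)!}{(n_{ij}+B)!}.\tag{1}$$

> **Consensus search.** Start a list with the empty report, and run $\lceil e^{n/\log n}\rceil$ independent *trials* of the following form.
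>
> 1. Draw $z^1,\dots,z^M$ independently from $\Pi(\cdot\mid g)$.
> 2. For every array of votes $w_m(i,j)\in\{-1,0,1\}$, where $1\le m\le M$, $1\le i\le K$ and $0\le j\le K$, add one random report to the list. Its labels are independent, with
> $$\mathbb P(\ell(u)=j)\ \propto\ \exp\Big\{\frac1{\log n}\sum_mw_m(z^m(u),j)\Big\}.$$

Each trial adds $3^{MK(K+1)}$ reports. For all large $n$, the list therefore has at most $e^{2n/\log n}$ members. These constructions raise two questions. Is the audit accurate for so many reports at once? And can a list built from the wrong model contain a report as good as any competitor's?

## 4. Theoretical Results

### 4.1 Validity and consistency of the audit

We also record an estimate of the population weighted modularity $Q(\ell)=s_T^{-1}\sum_ua_\ell(u)$, namely
$$\hat Q(\ell)=\sum_j\Big\{\frac{\sum_{u\in C_j}X_u}{Z(N)}-\frac{Z(C_j)^2}{Z(N)^2}\Big\}.$$

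**Theorem 2.** *There are constants $c(\varepsilon),\kappa(\varepsilon)>0$ with the following property. Take any network as in Section 2.1, and any list of at most $J$ reports computed from $\mathcal G'$ and independent randomness. With probability at least $1-c(\varepsilon)(\bar p+Je^{-\kappa(\varepsilon)n})$, every $\ell$ in the list satisfies:*

*(a) $\hat T(\ell)\le T_0(\ell)$;*

*(b) $\hat T(\ell)\ge T_\varepsilon(\ell)-\varepsilon n$, provided $\max_us(u)\le1/\varepsilon$;*

*(c) $|\hat Q(\ell)-Q(\ell)|\le\varepsilon^2$, provided $s_T>\varepsilon^2n$.*

The proof is in Appendix A. Part (a) places no restriction on degrees. By (a) and (b), the accuracy of any algorithm can be estimated from one bounded-degree network without ground truth. The only nodes left unresolved are those with association in $(0,\varepsilon]$.

### 4.2 Universality of the consensus search

Now consider a sequence of networks indexed by $n$.

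**Assumption 1.** There is a constant $\lambda\ge1$ with $\sum_vp_{uv}\le\lambda$ for all $u$ and $n$.

**Assumption 2.** The quantity $L=\max\{1,n\bar p\}$ satisfies $\log L=o(\log n/\log\log n)$.

**Assumption 3.** Either all weights lie in a fixed finite set, or the laws of the $W_{uv}$ given $A_{uv}=1$ have densities on $[0,1]$ of total variation at most a constant $v_0$.

There is no condition of low rank or smoothness on $\mu$, and no bound on the number of communities. The assumptions cover the weighted block model of Palowitch et al. at bounded degree, after rescaling, when its weight law has a density of bounded variation and bounded support.

**Theorem 3.** *Suppose Assumptions 1–3 hold; $\varepsilon$ may depend on $n$. Let $\ell$ be the report produced from $\mathcal G'$ by any sequence of label-free methods, and fix $\eta>0$. With probability tending to one, the consensus list contains a report $\ell'$ such that, for some permutation $\sigma$ of $N$,*
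$$R(\ell')\le R(\ell)+\eta n,\qquad \sum_u|a_{\ell'}(\sigma(u))-a_\ell(u)|\le\eta n.\tag{2}$$

The proof is in Appendix B. The competing methods may have unlimited computing time, and may be designed with full knowledge of the distribution of the network. They are denied only the use of node names, which would let them output the answer without looking at the data.

Bounded degree is the difficult case. If strengths are of order $\lambda_n\to\infty$, Lemmas 7 and 8 below show that observed and population associations differ by $O_P(\sqrt{\lambda_n})=o_P(\lambda_n)$ on average over the nodes, uniformly over all reports. On the scale $\lambda_n$, every report can then be checked directly.

### 4.3 Connection to weighted modularity and related work

Palowitch et al. suggest assessing the significance of weighted modularity. Theorem 3 with $\eta=\varepsilon^4$ gives $|Q(\ell')-Q(\ell)|\le\varepsilon^2$ when $s_T>\varepsilon^2n$. Together with Theorem 2(c), this proves the following.

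**Corollary 4.** *Fix $\varepsilon$, and suppose that Assumptions 1–3 hold and $s_T>\varepsilon^2n$. Let $\tilde\ell$ maximize $\hat Q$ over the consensus list, and let $\ell$ be as in Theorem 3. With probability tending to one, $|\hat Q(\tilde\ell)-Q(\tilde\ell)|\le\varepsilon^2$ and $Q(\tilde\ell)\ge Q(\ell)-3\varepsilon^2$.*

The closest work on validity is that of Ancell et al. (2025), which also assumes no block model. It treats average connectivities, and for Bernoulli edges requires probabilities bounded away from zero. Marandon et al. (2022) control a false membership rate within parametric mixture models.

Earlier optimality results for community recovery hold within block models. Examples are Mossel, Neeman and Sly (2016) for two blocks at bounded degree, and Xu, Jog and Loh (2020) for weighted block models and equivariant estimators. Block models are known to approximate general networks of growing degree (Olhede and Wolfe, 2014; Borgs et al., 2021). At bounded degree, Abbe, Li and Sly (2023) estimate the part of a graphon above the Kesten–Stigum threshold. The no-free-lunch theorem of Peel et al. (2017) averages over arbitrary ground truths. It does not apply here, since our truth is determined by the law of the edges.

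Our proofs borrow several ideas. Competing with equivariant oracles goes back to compound decision theory (Robbins, 1951). Holding out edges is standard (Li, Levina and Zhu, 2020). Estimating a population of parameters that cannot be estimated individually appears in Tian, Kong and Valiant (2017) and Brennan, Vinayak and Jamieson (2020). Lemma 9 compares sparse models in edit distance, as do Bollobás and Riordan (2011), by a form of soft covering (Han and Verdú, 1993). Lemma 11 adapts the boosting arguments of Trevisan, Tulsiani and Vadhan (2009) and Jetchev and Pietrzak (2014).

## 5. The Audited Consensus Extraction method

Let $\varepsilon_n=1/j$, where $j\in[2,n]$ is the largest integer with $c(1/j)\le\log n$ and $\kappa(1/j)\ge3/\log n$. Then $\varepsilon_n\to0$. For the finitely many $n$ at which no such $j$ exists, or at which the list would exceed $e^{2n/\log n}$ members, the method returns the empty report.

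> **Audited Consensus Extraction (ACE) at level $\alpha\in(0,1)$**
>
> 1. Split the edges with $\varepsilon=\varepsilon_n$.
> 2. Run the consensus search on $\mathcal G'$.
> 3. Among listed reports with $\hat T(\ell)\ge(1-\alpha)R(\ell)$, return one that maximizes $\hat T$. Call it $\hat\ell$.

The only input besides the network is $\alpha$.

### 5.1 Error control and power

**Theorem 5.** *(i) For every $n\ge3$ and every network as in Section 2.1,*
$$\mathbb P\big(\mathrm{FDP}(\hat\ell)>\alpha\big)\le(\bar p+e^{-n/\log n})\log n.$$

*(ii) Suppose Assumptions 1–3 hold. Let $\ell$ be the report produced from $\mathcal G'$ by any sequence of label-free methods, and fix $t>0$. With probability tending to one,*
$$T_t(\ell)\ge(1-\alpha)R(\ell)+tn\quad\text{implies}\quad T_0(\hat\ell)\ge T_t(\ell)-tn.$$

The hypothesis in (ii) says that the competitor meets the target $\mathrm{FDP}\le\alpha$ with slack $t$, which may be arbitrarily small. The competitor need not be valid on any other network. In particular, it may be the Bayes rule for the true model. The comparison is made on each sequence of networks and on the same realization, so it is stronger than a minimax statement.

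The consensus list in step 2 may be replaced by the outputs of any fixed collection of algorithms. The same proof then gives (i), and gives (ii) against those algorithms.

### 5.2 Limits of the method

Assumption 2 is close to necessary.

**Theorem 6.** *Fix $\delta,\alpha\in(0,1)$. There is a constant $d$ with the following property. Take any sequence of methods with $\mathbb P(\mathrm{FDP}>\alpha)\to0$ on the unit-weight network with all $p_{uv}=d/n$. Then there is a sequence of unit-weight networks, with expected degrees at most $2d$ and $\bar p\le n^{\delta-1}$, on which both of the following hold with probability tending to one:*

*(a) the given methods assign no node;*

*(b) a label-free method, shown each edge with probability $1/2$, returns a report with $R\ge n/3$ and $T_1\ge(1-\alpha/2)R$.*

So in this class, no valid method satisfies the conclusion of Theorem 5(ii) with $t=\alpha/6$. Both theorems are proved in Appendix C.

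## 6. Discussion

Under Assumptions 1–3, neither ignorance of the model nor the demand for an error guarantee reduces what can be discovered, to first order. Both are paid for with a vanishing share of the edges.

The result concerns statistical possibility. The search is not polynomial-time, and $\varepsilon_n$ may decrease very slowly, so we make no claim about performance at practical sample sizes. The power statement concerns disjoint communities and order-$n$ numbers of assignments. Overlapping communities can be audited one at a time, since a single set is a report. Optimal power with unbounded hubs remains open, as does the range between Assumption 2 and Theorem 6.

## Appendix A. Proof of Theorem 2 and supporting lemmas

**Proof of Lemma 1.** As $H$ ranges over finitely supported functions, $\mathbb EH(X,Y)$ ranges over the functions $e^{-\varepsilon(x+y)}P(x,y)$ with $P$ a polynomial. Suppose a finite signed measure on $[0,\infty)^2$ annihilates all of them. Its Laplace transform is analytic for arguments with positive real parts, and vanishes with all derivatives at $(\varepsilon,\varepsilon)$. Hence the measure is zero. By the Hahn–Banach and Riesz theorems, these functions are dense in $C_0([0,\infty)^2)$, which contains $\varphi_r$. ∎

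**Lemma 7.** *Let $\Gamma$ be symmetric, with independent $[0,1]$-valued entries on and above the diagonal, and suppose $\sum_{u,v}\mathbb E\Gamma_{uv}\le S$. For $V\in[-1,1]^{n\times n}$ and $0<\theta\le1/2$,*
$$\mathbb Ee^{\theta\langle V,\Gamma-\mathbb E\Gamma\rangle}\le e^{2\theta^2S},\qquad \mathbb E\|\Gamma-\mathbb E\Gamma\|\le\frac{n\log4}{\theta}+2\theta S.$$

**Proof.** In the inner product, each off-diagonal variable has a coefficient of modulus at most 2, and each diagonal variable at most 1. The first bound follows from $e^x\le1+x+x^2$ for $|x|\le1$ and $\operatorname{Var}\Gamma_{uv}\le\mathbb E\Gamma_{uv}$. For the second, sum the first over the $4^n$ pairs of sign vectors and apply Jensen's inequality. ∎

We use two published inequalities.

- A sum of independent Bernoulli variables, each with mean at most $\bar p$, is within $\bar p$ in total variation of the Poisson law with the same mean (Barbour and Hall, 1984).
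- If $F_1,\dots,F_n\ge0$ are functions of independent variables, and each variable enters at most two of them, then $\mathbb E\prod_uF_u\le\prod_u(\mathbb EF_u^2)^{1/2}$ (Finner, 1992).

### A.1 Completing the proof of Theorem 2

Let $h=\max\{1,\max_r\sup|H_r|\}$. We may assume $\bar p\le\tau/(4h)$, since otherwise the claim is trivial for $c(\varepsilon)\ge4h/\tau$.

*Step 1: the law of the audit graph.* Given $\mathcal G'$, the $Z_{uv}$, $u\le v$, are independent Bernoulli variables with means $\varepsilon b_{uv}$, where
$$b_{uv}=\frac{\mu_{uv}\,\mathbf 1\{uv\text{ is not an edge of }\mathcal G'\}}{1-(1-\varepsilon)p_{uv}}.$$
Here $\varepsilon b_{uv}\le\bar p$, $\mathbb Eb_{uv}=\mu_{uv}$ and $\mathbb E|b_{uv}-\mu_{uv}|\le2\bar p\mu_{uv}$.

Call $u$ *regular* if $\sum_v|b_{uv}-\mu_{uv}|\le\tau s(u)$. By Markov's inequality, outside an event of probability $4\bar p/\tau^2$, at most $\tau n$ nodes are irregular and $\sum_{u,v}|b_{uv}-\mu_{uv}|\le\tau s_T$. Condition on such a $\mathcal G'$ and on the list, and fix a listed report $\ell$.

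*Step 2: totals.* Put $s_+=\max\{s_T,\varepsilon^2n/8\}$. Apply Lemma 7 to $Z$ with $S=2\varepsilon s_+$ and $\theta=\tau/8$. For a fixed zero-one matrix $V$, it gives
$$|\langle V,Z/\varepsilon-\mu\rangle|\le2\tau s_+\tag{3}$$
except with probability $2\exp(-\tau^2\varepsilon^3n/128)$. Assume (3) for the indicators of $N\times N$, of each $C_j\times N$, and of $\bigcup_jC_j\times C_j$. There are at most $n+2$ of these.

If $Z(N)<\varepsilon^3n/4$, then (3) forces $s_T\le\varepsilon^2n$. Since $a_\ell(u)\le s(u)$, we get $T_\varepsilon(\ell)\le\varepsilon n$. So (a)–(c) hold with $\hat T=0$.

Otherwise (3) forces $s_+=s_T$. Each ratio $\langle V,Z\rangle/Z(N)$ is then within $4\tau/(1-2\tau)\le5\tau$ of $\langle V,\mu\rangle/s_T$. It follows that $|r_j-\rho(C_j)|\le6\tau$ for all $j$. It also follows that $|\hat Q-Q|\le5\tau+10\tau\le\varepsilon^2$, which is (c).

*Step 3: the sum of test functions.* For $u\in C_j$ let $x_u=\sum_{v\in C_j}b_{uv}$ and $y_u=\sum_{v\notin C_j}b_{uv}$. First treat $(r_j)$ as a fixed vector of multiples of $\tau$ with sum at most one. The variables $X_u$ and $Y_u$ are independent, so Lemma 1 and the Barbour–Hall bound give
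$$|\mathbb EH_{r_j}(X_u,Y_u)-\varphi_{r_j}(x_u,y_u)|\le\tau+4h\bar p\le2\tau.$$
Each $Z_{uv}$ enters at most two summands. By Finner's inequality and Hoeffding's lemma, the centered sum has moment generating function at most $e^{\theta^2h^2n}$. Thus
$$\Big|\sum_j\sum_{u\in C_j}\big\{H_{r_j}(X_u,Y_u)-\varphi_{r_j}(x_u,y_u)\big\}\Big|\le3\tau n\tag{4}$$
except with probability $2e^{-\tau^2n/(4h^2)}$. There are at most $(n+1)^{1/\tau}$ vectors $(r_j)$, so a union bound covers the one used by the audit.

*Step 4: counting.* Let $u\in C_j$ be regular with $x_u+y_u\le3/\varepsilon$. Then $s(u)\le4/\varepsilon$, and
$$|x_u-r_j(x_u+y_u)-a_\ell(u)|\le\tau s(u)+6\tau(x_u+y_u)\le22\tau/\varepsilon<\varepsilon/3.$$
For regular $u$, therefore, $\varphi_{r_j}(x_u,y_u)>0$ implies $a_\ell(u)>0$. Likewise, $a_\ell(u)>\varepsilon$ and $s(u)\le1/\varepsilon$ imply $\varphi_{r_j}(x_u,y_u)=1$. The sum of the $\varphi$ terms in (4) is thus at most $T_0(\ell)+\tau n$. Under the condition in (b), it is at least $T_\varepsilon(\ell)-\tau n$. With (4) and $8\tau\le\varepsilon$, this proves (a) and (b).

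The exceptional probabilities in Steps 2 and 3 total at most $c(\varepsilon)e^{-\kappa(\varepsilon)n}$ for suitable constants. A union bound over the list completes the proof. ∎

## Appendix B. Proof of Theorem 3 and supporting lemmas

Throughout, $n$ is large. A quantity is *negligible* if it is $O(n/\log^kn)$ for every fixed $k$.

The competitor and the consensus search are both label-free. So the probability in Theorem 3 does not change if we relabel the model while holding the competitor fixed. We relabel by a uniform random permutation $\pi$. From now on, pair $uv$ of $\mathcal G'$ has the law that originally belonged to $\pi(u)\pi(v)$, and associations are computed from $\mu^\pi_{uv}=\mu_{\pi(u)\pi(v)}$.

The proof couples $\mathcal G'$ to a block model, shows that $\Pi$ is close to the true posterior of the blocks, and imitates the competitor by votes among posterior samples.

### B.1 Stability of associations

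**Lemma 8.** *Let $\mu,\mu^*$ be symmetric non-negative matrices, with associations $a,a^*$.*

*(1) Every report satisfies $\sum_u|a_\ell(u)-a^*_\ell(u)|\le3\|\mu-\mu^*\|$.*

*(2) If $\mu^*$ has row sums at most $\lambda^*$, and $\ell,\ell'$ differ at $k$ nodes, then $\sum_u|a^*_\ell(u)-a^*_{\ell'}(u)|\le6\lambda^*k$.*

**Proof.** Put $\Delta=\|\mu-\mu^*\|$ and take independent uniform signs $\omega_j$. For $u\in C_j$ let $f'(u)=\omega_j$ and $f(u)=\omega_j\operatorname{sign}\{\mu(u,C_j)-\mu^*(u,C_j)\}$. Let both vanish on the background. Then
$$\sum_j\sum_{u\in C_j}|\mu(u,C_j)-\mu^*(u,C_j)|=\mathbb Ef^{\mathsf T}(\mu-\mu^*)f'\le\Delta.$$
Also $\sum_u|s(u)-s^*(u)|\le\Delta$, and for every $C$,
$$s_T|\rho(C)-\rho^*(C)|=\Big|\sum_u\{\mathbf 1_C(u)-\rho^*(C)\}\{s(u)-s^*(u)\}\Big|\le\Delta.$$
So the null terms contribute at most $2\Delta$, which proves (1).

For (2), nodes whose label changes contribute at most $2\lambda^*k$. The others contribute at most $2\sum_js^*(C_j\triangle C'_j)\le4\lambda^*k$. ∎

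### B.2 Coupling with a block model

**Lemma 9.** *Together with $(\pi,\mathcal G')$ one can construct a uniform vector $z\in\{1,\dots,K\}^n$, a loopless binned network $g^*$ and a symmetric non-negative matrix $\mu^*$ with these properties.*

*(1) Given $z$, the $g^*_{uv}$, $u<v$, are independent, with laws depending only on $\{z(u),z(v)\}$. The entry $\mu^*_{uv}$ is a fixed function of $(z(u),z(v))$.*

*(2) The expected number of pairs at which $g$ and $g^*$ differ is negligible.*

*(3) $\mathbb E\|\mu^\pi-\mu^*\|=o(n)$. With probability tending to one, all row sums of $\mu^*$ are at most $\lambda+2$.*

*(4) $z$ and $\mathcal G'$ are conditionally independent given $(\pi,g)$.*

**Proof.** Put $k_0=\lceil\log\log n\rceil$ and $D=\sqrt{k_0}$. We call the nodes of the original model *names*. For names $x\ne y$, consider the *state* consisting of the binned search weight of $xy$ and an independent auxiliary bit with mean $D\mu_{xy}$. Let $\mathcal S$ be the set of the $2B+1$ nonzero states, and let $q_{xy}(\gamma)$ be the probability of $\gamma\in\mathcal S$. Set $q_{xx}=0$. With $L'=(1+D)L$ and $\Lambda=(1+D)\lambda$,
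$$\sum_\gamma q_{xy}(\gamma)\le L'/n,\qquad \sum_{y,\gamma}q_{xy}(\gamma)\le\Lambda.$$
Assumption 2 gives
$$(3|\mathcal S|L')^{k_0}=n^{o(1)}.\tag{5}$$

*Representative names.* Put $\xi=K^{-1/3}$. Call a multiset $U$ of names *typical* if every function
$$x\mapsto\prod_{i=1}^k\frac{n\,q_{xy_i}(\gamma_i)}{L'},\qquad 1\le k\le k_0,\quad y_i\in N,\quad\gamma_i\in\mathcal S,$$
has averages over $U$ and over $N$ that differ by at most $\xi$. These functions take values in $[0,1]$. Hoeffding's inequality holds for sampling with or without replacement (Hoeffding, 1963). So a uniform sample of size at least $K$ is atypical with probability at most
$$2k_0(n|\mathcal S|)^{k_0}e^{-2K^{1/3}}\le1/n.$$
Fix a typical sequence $\bar x_1,\dots,\bar x_K$. Typicality with $k=1$, together with (5), shows that for every name $x$ and every $\mathcal S'\subseteq\mathcal S$,
$$\frac nK\sum_{i=1}^K\sum_{\gamma\in\mathcal S'}q_{x\bar x_i}(\gamma)\le1+\sum_y\sum_{\gamma\in\mathcal S'}q_{xy}(\gamma).\tag{6}$$

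*Replacing one name at a time.* For $0\le t\le n$, give the nodes the names
$$\pi(1),\dots,\pi(t),\ \bar x_{z(t+1)},\dots,\bar x_{z(n)},$$
where for now $\pi$ and $z$ are independent and uniform. Given the names, draw independent states for the pairs $u<v$ according to $q$. Let $\mathsf P_t$ be the law of the resulting array. We bound the least expected Hamming distance in a coupling of $\mathsf P_t$ and $\mathsf P_{t-1}$.

Condition on the names $x_v$, $v\ne t$. Entries outside row $t$ have the same law in both arrays and are independent of that row, so we take them equal. The name $x$ of node $t$ is uniform on $U_t=N\setminus\{\pi(1),\dots,\pi(t-1)\}$ in one array, and on $(\bar x_i)$ in the other.

Describe row $t$ by the set $\chi$ of its nonzero entries $(v,\gamma)$. Let $P,P'$ be its two conditional laws. Let $\psi(\chi),\psi'(\chi)$ be the corresponding averages over $x$ of $\prod_{(v,\gamma)\in\chi}q_{xx_v}(\gamma)$. Expanding the probabilities of the zero entries gives
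$$P(\chi)=\sum_{\chi'\supseteq\chi}(-1)^{|\chi'|-|\chi|}\psi(\chi'),$$
and similarly for $P'$. A maximal coupling of the rows therefore has expected Hamming distance at most
$$\sum_\chi|\chi|\,|P(\chi)-P'(\chi)|\le\sum_\chi3^{|\chi|}|\psi(\chi)-\psi'(\chi)|.\tag{7}$$
Here we used $k2^{k-1}\le3^k$.

Suppose $U_t$ is typical. There are at most $(n|\mathcal S|)^k/k!$ rows of size $k$. For $k\le k_0$, each has $|\psi-\psi'|\le2\xi(L'/n)^k$. By (5), these terms contribute at most $n^{-1/9+o(1)}$ to (7).

For the other terms, average over the independent variables $z(t+1),\dots,z(n)$. The names before $t$ are distinct, so (6) shows that, for each $x$, the expected number of nonzero entries in the row is at most $2\Lambda+1$. Hence the mean of $\sum_{|\chi|=k}\psi(\chi)$ is at most $(2\Lambda+1)^k/k!$, and the same holds for $\psi'$. Since $\Lambda=O(\sqrt{k_0})$, these terms contribute at most
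$$2\sum_{k>k_0}\frac{(6\Lambda+3)^k}{k!}\le\exp\{-(\tfrac12-o(1))k_0\log k_0\}.$$
This is smaller than every power of $1/\log n$.

If $U_t$ is atypical, any coupling costs at most $2(2\Lambda+1)$ in expectation. This case has probability at most $1/n$, except for the last $K$ values of $t$. Summing over $t$ and composing the couplings, we couple $\mathsf P_n$ and $\mathsf P_0$ with negligible expected Hamming distance.

*Completing the construction.* Draw $\pi$ from its conditional law given the first array, and $z$ from its conditional law given the second. Add binned loops to the first array according to $\pi$; their expected number is at most $L$. This defines $g$ and $g^*$. Last, draw the exact weights given $(\pi,g)$. Let $\mu^*_{uv}=\mu_{\bar x_{z(u)}\bar x_{z(v)}}$ when the two names differ, and $\mu^*_{uv}=0$ otherwise. Properties (1), (2) and (4) hold.

Let $\Gamma,\Gamma^*$ be the two matrices of auxiliary bits. Given $\pi$, the mean of $\Gamma$ is $D\mu^\pi$ with its diagonal removed. Given $z$, the mean of $\Gamma^*$ is $D\mu^*$. Apply (6) to the states whose bit is one. It shows that, for every name $x$,
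$$\sum_v\mu_{x\bar x_{z(v)}}\mathbf 1\{\bar x_{z(v)}\ne x\}\tag{8}$$
has mean at most $\lambda+1$. In particular, $\mathbb E\sum_{u,v}\mu^*_{uv}\le(\lambda+1)n$. Lemma 7 with $\theta=D^{-1/2}$ now gives
$$\mathbb E\|\mu^\pi-\mu^*\|\le L+O(n/\sqrt D)+\mathbb E\|\Gamma-\Gamma^*\|/D=o(n).$$
Finally, (8) is a sum of $n$ independent terms in $[0,L/n]$. By Hoeffding's inequality, it is at most $\lambda+2$ for all $x$, except with probability $ne^{-2n/L^2}\to0$. This proves (3). ∎

**Lemma 10.** *Let $\mathcal K=\mathrm{KL}\big(\mathbb P(z\in\cdot\mid\mathcal G')\,\|\,\Pi(\cdot\mid g)\big)$. Then $\mathbb E\mathcal K$ is negligible.*

**Proof.** We have $\mathbb E\mathcal K=-\mathbb E\log\Pi(z\mid g)-\mathrm{Ent}(z\mid\mathcal G')$. Let $e_n$ be the expectation in Lemma 9(2). We add four estimates.

First, changing one entry of $g$ multiplies the right side of (1) by a factor in $[n^{-2},n^2]$, for every $z$. Hence
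$$-\mathbb E\log\Pi(z\mid g)\le-\mathbb E\log\Pi(z\mid g^*)+4e_n\log n.$$

Second, each factor in (1) is at least $(n_{ij}+1)^{-B}$ times the likelihood of the corresponding entries under any i.i.d. law. So the relative entropy of the law of $(z,g^*)$ with respect to the working model is at most $K^2B\log(n^2+1)$. The chain rule gives
$$-\mathbb E\log\Pi(z\mid g^*)\le\mathrm{Ent}(z\mid g^*)+K^2B\log(n^2+1).$$

Third, $g$ can be recovered from $g^*$ by listing the changes. Thus
$$\mathrm{Ent}(z\mid g^*)-\mathrm{Ent}(z\mid g)\le\mathrm{Ent}(g\mid g^*)\le\log(n^2+1)+e_n\log(n^2B).$$

Fourth, by Lemma 9(4), $\mathrm{Ent}(z\mid g)-\mathrm{Ent}(z\mid\mathcal G')$ is at most the mutual information $I(\pi;\mathcal G'\mid g)$. For finitely valued weights this is zero once the bins separate the values. Otherwise, let a weight density $f$ have average $f_\beta$ on bin $\beta$. Using $\log x\le x-1$,
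$$\sum_\beta\int_\beta f\log\frac f{f_\beta}\le\sum_\beta\frac{\sup_\beta f-\inf_\beta f}{B}\le\frac{v_0}B.$$
Comparing each weight with the uniform law on its bin gives $I(\pi;\mathcal G'\mid g)\le\lambda nv_0/B$.

All four error terms are negligible. ∎

### B.3 Imitation by consensus

For a report $\ell$, let $\mathsf t(\ell,z)$ be the table with entries $\#\{u:z(u)=i,\ \ell(u)=j\}$. An *ideal trial* is a trial that uses $\mathbb P(z\in\cdot\mid\mathcal G')$ in place of $\Pi(\cdot\mid g)$, with fresh randomness.

**Lemma 11.** *Let $\ell$ take values in $\{0,\dots,K\}$ and be computed from $\mathcal G'$ and independent randomness. With probability tending to one, an ideal trial produces a report $\ell'$ with*
$$|\mathsf t(\ell',z)-\mathsf t(\ell,z)|_1\le n/\sqrt{\log n},\tag{9}$$
*where $|\cdot|_1$ is the sum of the absolute values of the entries.*

**Proof.** Put $\theta=1/\log n$. For label distributions $\nu(u,\cdot)$ and a block vector $y$, define
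$$\Delta(\nu,y)_{ij}=\sum_{u:\,y(u)=i}\big[\mathbf 1\{\ell(u)=j\}-\nu(u,j)\big].$$
Start from the uniform $\nu_0$, and define recursively
$$w_m=\operatorname{sign}\Delta(\nu_{m-1},z^m),\qquad \nu_m(u,j)\propto\nu_{m-1}(u,j)\,e^{\theta w_m(z^m(u),j)}.$$
Let $\Phi_m=-\sum_u\log\nu_m(u,\ell(u))\ge0$, so that $\Phi_0=n\log(K+1)$. Hoeffding's lemma, applied to each normalizing constant, gives
$$\Phi_m-\Phi_{m-1}\le-\theta|\Delta(\nu_{m-1},z^m)|_1+n\theta^2/2.$$
Sum over $m$ and take expectations. For some non-random $m\le M$,
$$\mathbb E|\Delta(\nu_{m-1},z^m)|_1\le\frac{n\log(K+1)}{\theta M}+\frac{n\theta}2\le\frac{2n}{\log n}.$$
Now $\nu_{m-1}$ is a function of $(\ell,z^1,\dots,z^{m-1})$. Given these variables and $\mathcal G'$, the vectors $z^m$ and $z$ have the same law. So the same bound holds for $\mathbb E|\Delta(\nu_{m-1},z)|_1$.

Let $\ell'$ be the report that the trial draws for the votes $(w_1,\dots,w_{m-1},0,\dots,0)$. Given $\ell$, $z$ and the samples, its labels are independent with laws $\nu_{m-1}(u,\cdot)$. By the Cauchy–Schwarz inequality, $\mathsf t(\ell',z)$ differs from its conditional mean by at most $\sqrt{K(K+1)n}=O(n^{5/6})$ in expected $|\cdot|_1$ distance. Markov's inequality gives (9). ∎

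### B.4 Completing the proof of Theorem 3

Keep the $K$ largest communities of $\ell$, renumber them, and move the others to the background. Each removed community has at most $n/K$ nodes. So $a_\ell$ changes by at most $(L+\lambda)n/K=o(n)$ in total, and $R(\ell)$ does not increase. We may therefore assume that $\ell$ takes values in $\{0,\dots,K\}$.

Condition on $(\pi,\mathcal G',z,\ell)$. Let $P_0$ and $P_1$ be the conditional probabilities that an ideal trial and an actual trial, respectively, produce a report satisfying (9). The relative entropy between the two trials is $M\mathcal K$. The data processing inequality gives
$$P_0\log(1/P_1)\le M\mathcal K+\log2.$$
By Lemmas 10 and 11, with probability tending to one, $P_0\ge1/2$ and $M\mathcal K\le n/(4\log n)$. In that case $P_1\ge\frac14e^{-n/(2\log n)}$. The $\lceil e^{n/\log n}\rceil$ actual trials are conditionally independent. So, with probability tending to one, some listed $\ell'$ satisfies (9).

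By (9), there is a permutation $\sigma$ with $z\circ\sigma=z$ such that $\ell'\circ\sigma$ and $\ell$ differ at no more than $n/\sqrt{\log n}$ nodes. This gives the first part of (2). Since $\mu^*$ is invariant under $\sigma$, Lemmas 8 and 9(3) give, with probability tending to one,
$$\sum_u|a_{\ell'}(\sigma(u))-a_\ell(u)|\le6\|\mu^\pi-\mu^*\|+\frac{6(\lambda+2)n}{\sqrt{\log n}}.$$
The right side is $o_P(n)$. ∎

## Appendix C. Proofs of Theorems 5 and 6

### C.1 Proof of Theorem 5

Apply Theorem 2 with $\varepsilon=\varepsilon_n$ and $J=e^{2n/\log n}$. Its conclusions fail with probability at most $(\bar p+e^{-n/\log n})\log n$. When they hold, $T_0(\hat\ell)\ge\hat T(\hat\ell)\ge(1-\alpha)R(\hat\ell)$. This proves (i).

For (ii), the failure probability tends to zero by Assumption 2, and we may assume $t\le1$. Take $\ell'$ from Theorem 3 with $\eta=t^2/8$. Then $T_{t/2}(\ell')\ge T_t(\ell)-tn/4$. For large $n$ we have $\varepsilon_n\le\min\{t/4,1/\lambda\}$, so Theorem 2(b) gives
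$$\hat T(\ell')\ge T_t(\ell)-tn/2.$$
If $T_t(\ell)\ge(1-\alpha)R(\ell)+tn$, the right side is at least $(1-\alpha)R(\ell')$. Thus $\ell'$ is eligible in step 3, and $T_0(\hat\ell)\ge\hat T(\hat\ell)\ge\hat T(\ell')\ge T_t(\ell)-tn$. ∎

### C.2 Proof of Theorem 6

We hide two communities in a host graph that the competitor knows. Put $b=20(7+4/\delta)$, let $d$ be large, and put $\vartheta=1/(2\sqrt d)$. Draw independent uniform signs $\omega_u$, and let $C_\pm=\{u:\omega_u=\pm1\}$. Draw a graph $F$ that contains each pair $u<v$ independently with probability $(1+\vartheta\omega_u\omega_v)n^{-\delta/2}$. Given $(\omega,F)$, use unit weights and
$$p_{uv}=d\,n^{\delta/2-1}F_{uv}\quad(u\ne v),\qquad p_{uu}=d/n.$$
Then $\bar p\le n^{\delta-1}$ for large $n$. By Chernoff's bound, with probability tending to one and uniformly in $u$,
$$s(u)=d+o(1),\qquad a(u,C_+)=\omega_u\sqrt d/4+o(1).\tag{10}$$

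*The given methods assign no node.* We use the second moment argument of Mossel, Neeman and Sly (2015). Averaged over $F$, the network is a block model with probabilities $d(1+\vartheta\omega_u\omega_v)/n$ off the diagonal. Average also over $\omega$, and take the likelihood ratio with respect to the network with all $p_{uv}=d/n$. With $\zeta=d\vartheta^2/(1-d/n)\le1/2$, its second moment is
$$\mathbb E\prod_{u<v}\Big(1+\frac\zeta n\omega_u\omega_v\Big)\le\mathbb E\exp\Big\{\frac\zeta{2n}\Big(\sum_u\omega_u\Big)^2\Big\}\le(1-\zeta)^{-1/2}\le2.$$
In the reference network every association is zero. So the given methods assign a node there with probability $o(1)$. By the Cauchy–Schwarz inequality, the same is true in the mixture.

*The competitor.* Let $G$ be the graph of non-loop edges shown to the competitor. It chooses $\sigma$ uniformly among the permutations that map every edge of $G$ into $F$, and reports the single community $C=\sigma^{-1}(C_+)$. If there is no such permutation, it reports nothing. For fixed $(\omega,F)$ this method is label-free. Under the model, the identity is always available.

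We claim that, with probability tending to one, every available $\sigma$ moves fewer than $bn/d$ nodes. Given $\omega$ alone, $G$ has independent edges with probabilities in $[d/(4n),d/n]$. Two facts hold with probability tending to one.

- Every set of at least $bn/d$ nodes meets at least $bn/20$ edges. Indeed, the expected number is at least $b(n-1)/8$. Chernoff's bound and a union bound give failure probability at most $2^ne^{-b(n-1)/64}$.
- Every permutation maps fewer than $6n$ edges of $G$ to different edges of $G$. Otherwise, a greedy choice gives $2n$ such edges which, together with their images, are all distinct. This has probability at most $n!\binom{n^2}{2n}(d/n)^{4n}\le n!\,d^{4n}/(2n)!$.

Moreover, at most $n/2$ edges that meet a moved node are fixed by $\sigma$, since their ends must be transposed. So a permutation moving at least $bn/d$ nodes sends at least $bn/20-7n=4n/\delta$ edges to non-edges of $G$. Given $(\omega,G)$, these non-edges lie in $F$ independently, each with probability at most $2n^{-\delta/2}$. Since $n!\,(2n^{-\delta/2})^{4n/\delta}\to0$, the claim follows.

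Consequently, with probability tending to one, $|C|=|C_+|\ge n/3$ and $|C\triangle C_+|\le bn/d$. Hence
$$\sum_u|a(u,C)-a(u,C_+)|\le2s(C\triangle C_+)\le4bn.$$
By (10), the number of $u\in C$ with $a(u,C)\le1$ is at most
$$\frac{bn}d+\frac{4bn}{\sqrt d/4-2}.$$
For $d$ large in terms of $\delta$ and $\alpha$, this is at most $\alpha n/6\le\alpha|C|/2$.

Both (a) and (b) hold with probability tending to one on average over $(\omega,F)$. They therefore hold along some deterministic sequence of pairs $(\omega,F)$ satisfying (10). ∎
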